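# Limits to Learning the Best Forecast in Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the best linear forecast can be estimated from $T$ observations on $N$ predictors with an approximate factor structure. The observations are i.i.d. Gaussian, with a fixed number of strong factors and bounded loadings. The idiosyncratic covariance matrix has a bounded diagonal, eigenvalues between a positive constant and $O(N^{1-\nu})$, and $O(N^{\mu})$ nonzero entries per row. For fixed exponents $\mu$ and $\nu>0$, we obtain the minimax rate, including its logarithmic factors, with no restriction on $N/T$. The rate has four regimes. When sparsity is the only limit on cross-correlation, root-$T$ accuracy for all panel shapes is possible exactly when $\mu<1/3$. Without sparsity, no method can guarantee an error below order $T^{-\nu/(2+2\nu)}$. For rotation equivariant methods, such as Ridge, Landweber Fridman, principal components and partial least squares, this barrier persists at every level of sparsity.

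**Keywords:** Forecasting, factor models, minimax lower bounds, regularization, sparse covariance matrices.

**J.E.L. Codes:** C13, C38, C53.

## 1 Introduction

We study the estimation of $x_t'\delta$, the linear projection of a target $y_t$ on a large vector of predictors $x_t$ that share a few factors with it. This projection is the best forecast available to someone who knows the model but does not see the factors. The distance to it is the part of the forecast error that a better method could remove.

Carrasco and Rossi (2016, Section 3.2) bound this distance in the model of De Mol, Giannone and Reichlin (2008), where the largest idiosyncratic eigenvalue may grow like $\psi=N^{1-\nu}$. They report the rate $T^{-1/4}$ for Ridge, and rates arbitrarily close to $T^{-1/2}$ for spectral cut-off (SC) and Landweber Fridman (LF). We ask what the best rate is, and how much structure is needed to reach $T^{-1/2}$.

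Suppose that each idiosyncratic error is correlated with $O(m)$ others, where $m=N^\mu\ge\psi$. The case $\mu=1$ imposes no sparsity. In the i.i.d. Gaussian model of Section 2, the minimax rate for the squared distance is

$$
R=\frac1T+\min\Big\{\frac{\psi}{N},\frac DT\Big\},\qquad
D=\begin{cases}
\psi m^2(\log N)/N & \text{if } \mu<1/2,\\
\psi & \text{if } 1/2\le\mu\le1-\nu/2,\\
m^2/(N\log N) & \text{if } 1-\nu/2<\mu<1,\\
N & \text{if } \mu=1.
\end{cases}\tag{1}
$$

Without sparsity and with bounded eigenvalues, the error is of order $T^{-1/4}$ when $T\asymp N^2$. The rate reported for Ridge is thus the most that any method can guarantee, and the rates reported for SC and LF need further assumptions. Enough sparsity restores the root-$T$ rate, but not for these methods. We show that their worst-case loss is at least of the order given by $D=N$, whatever the value of $\mu$.

Three lines of research are related to these results.

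The first compares forecasts with the infeasible forecast based on the true factors. See Bai and Ng (2006), Bing, Bunea, Strimas-Mackey and Wegkamp (2021), and Boot and Keijsers (2025). In our setting, principal components (PC) have squared error $O_p(1/T+\psi/N)$. The lower bound in Bing et al. concerns the gap between the infeasible forecast and $x_t'\delta$, so it does not limit the estimation of $x_t'\delta$. Brownlees, Guðmundsson and Wang (2026) use our benchmark and give upper and lower bounds for PC. Our lower bound covers all estimators.

The second line uses the idiosyncratic covariance to improve on PC (Boivin and Ng, 2006; Bai and Liao, 2016), or separates a sparse matrix from a low-rank one (Agarwal, Negahban and Wainwright, 2012; Fan, Liao and Mincheva, 2013). We determine how much such structure is worth for forecasting when the eigenvalues may grow.

The third line supplies our tools. In Gaussian sequence models, Collier, Comminges and Tsybakov (2017) obtain a rate for sparse linear functionals that parallels our first two regimes. Kotekal and Gao (2024) obtain the rate for a location parameter under mean-shift contamination, including the logarithmic gain seen in our third regime. From them and from Jin and Cai (2007) we take the use of characteristic functions. We also use the instrumental variables view of factor analysis (Madansky, 1964), the row-by-row lower bound method of Cai and Zhou (2012), moment matching by duality (see Cai and Low, 2011), and the symmetry argument of Ng (2004). We are not aware of an earlier derivation of (1).

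Section 2 gives the model and the estimators. Section 3 states the rates, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model and Estimation Methods

We observe, for $t=1,\dots,T$,

$$
y_t=\theta'F_t+v_t,\qquad x_t=\Lambda F_t+\xi_t,
$$

where $\Lambda$ is $(N\times r)$ with rows $\Lambda_i'$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\infty$ for the largest absolute entry. Fix $r\ge1$, $K\ge2r+4$, $0<\nu\le1$ and $1-\nu\le\mu\le1$.

**Assumption 1.** The vectors $(F_t,\xi_t,v_t)$ are i.i.d., with independent components $F_t\sim\mathcal N(0,I_r)$, $\xi_t\sim\mathcal N(0,\Psi)$ and $v_t\sim\mathcal N(0,\sigma_v^2)$. Moreover, $\|\theta\|\le K$ and $\sigma_v^2\le K$.

**Assumption 2.** $\max_i\|\Lambda_i\|\le K$ and $\lambda_{\min}(\Lambda'\Lambda)\ge N/K$.

**Assumption 3.** (i) $\max_i\Psi_{ii}\le K$ and $\lambda_{\min}(\Psi)\ge1/K$. (ii) $\lambda_{\max}(\Psi)\le K\psi$. (iii) Each row of $\Psi$ has at most $Km$ nonzero entries, in unknown positions.

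Call this class $\mathcal P(\mu,\nu)$. Its members satisfy Assumptions A–E of Carrasco and Rossi (2016). The restriction $\psi\le m$ loses nothing, because (i) and (iii) imply $\lambda_{\max}(\Psi)\le K^2m$.

Let $\Sigma=\Lambda\Lambda'+\Psi$ and $\delta=\Sigma^{-1}\Lambda\theta$. The loss is the excess mean squared forecast error,

$$
L(\hat\delta)=(\hat\delta-\delta)'\Sigma(\hat\delta-\delta).
$$

Our upper bounds use OLS and three other methods. For the latter, split the sample into three parts of size $n=\lfloor T/3\rfloor$. The second-moment matrices $S_1$ and $S_2$ of $x_t$ in the first two parts are used to build an $(N\times r)$ matrix $W$. We regress $y_t$ on $W'x_t$ in the third part, obtain the coefficient $\hat b$, and set $\hat\delta=W\hat b$. If a step is undefined, we set $W=0$.

**1) Principal components (PC).** The columns of $W$ are $r$ leading orthonormal eigenvectors of $S_1$.

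**2) Minimum distance (MD).** Let $(\hat\Lambda,\hat\Psi)$ minimize $\|S_1-\hat\Lambda\hat\Lambda'-\hat\Psi\|_\infty$ subject to Assumptions 2 and 3. Set $W=\hat\Psi^{-1}\hat\Lambda$.

**3) Fourier instrumental variables (FIV).** Each predictor is regressed on $r$ anchor series, with all predictors as instruments. A few instruments are invalid, and a bounded moment function limits their effect.

Let $\hat\Pi$ be the best rank $r$ approximation of $S_1$, and let $\tilde\Psi=S_1-\hat\Pi$. The anchor set $A$ maximizes $\det\hat\Pi_{AA}$ over sets of $r$ indices. Put $w_j=\hat\Pi_{Aj}\in\mathbb R^r$. For $i\notin A$, define $a_i(b)$ by $a_i(b)'x=x_i-b'x_A$. Put $\tilde a_i=a_i(\hat\Pi_{AA}^{-1}w_i)$ and $\hat\sigma_{ij}^2=\tilde\Psi_{jj}\,\tilde a_i'\tilde\Psi\tilde a_i$. With $e_j$ the $j$th unit vector, let

$$
g_i(b,u)=\frac{e^{u^2/2}}N\sum_{j=1}^Nw_j\sin\Big(\frac{u\sqrt n\;a_i(b)'S_2e_j}{\hat\sigma_{ij}}\Big).
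$$

Take $\omega^2=1$ if $\mu\le1-\nu/2$, and $\omega^2=(\mu+\nu/2-1)\log N$ otherwise. Let $\mathcal U=\{\omega,\omega/2,\omega/4,\dots\}$. Choose $\hat\beta_i$ to minimize $\sup_{u\in\mathcal U}\|g_i(b,u)\|$ over $b$, up to an error of $1/N$. Let $\hat H$ have rows $\hat\beta_i'$ outside $A$, and $\hat H_A=I_r$. Set $W=S_2^{-1}\hat H$.

## 3 Rate of Convergence

Constants may depend on $(r,K,\mu,\nu)$. Limits are taken as $N,T\to\infty$ at any relative speed.

### 3.1 Arbitrary Estimators

**Proposition 1.** *Let $R$ be given by (1).*

*(a) There is $c>0$ such that, for all large $N$ and $T$ and every estimator $\hat\delta$,*

$$
\sup_{P\in\mathcal P(\mu,\nu)}P\big(L(\hat\delta)\ge cR\big)\ge1/6.
$$

*(b) One of OLS, PC, MD and FIV, chosen according to $(N,T,r,K,\mu,\nu)$, satisfies $L(\hat\delta)=O_p(R)$ uniformly over $\mathcal P(\mu,\nu)$.*

**Corollary 2.**

*(a) The loss $O_p(1/T)$ is attainable uniformly over $\mathcal P(\mu,\nu)$, for all relative speeds of $N$ and $T$, if and only if $2\mu<\nu$ or $(\mu,\nu)=(1/2,1)$.*

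*(b) Suppose that $\mu<1$ and Assumption 3(ii) is dropped. The minimax rate is then $1/T+\min(m/N,D/T)$, with $D=m^3(\log N)/N$ for $\mu<1/2$ and $D=m$ for $\mu\ge1/2$. It is $O(1/T)$ for all relative speeds if and only if $\mu<1/3$.*

*(c) If $\mu=1$ and $T\asymp N^{1+\nu}$, the minimax rate for $\sqrt L$ is $T^{-\nu/(2+2\nu)}$.*

**Remarks.**

1. The best forecast may miss $\theta'F_t$ by a mean square of order $\psi/N$. In the first two regimes, $D/T$ is this quantity times the squared error in estimating $\Psi$. That error is $m^2(\log N)/T$ in the first regime, as in Bickel and Levina (2008), and $N/T$ in the second.

2. The last two regimes have a different cause. Many small idiosyncratic covariances can imitate a change in the loadings, and the resulting $D$ does not depend on $\psi$.

3. The second regime is a single point when $\nu=1$. Growing eigenvalues widen it into an interval on which the degree of sparsity does not affect the rate.

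4. For $\mu=\nu=1$, the models used in the lower bound satisfy $\sum_j|\Psi_{ij}|\le2$. A bound on absolute row sums therefore does not remove the $T^{-1/4}$ barrier.

### 3.2 Ridge, LF, SC and Partial Least Squares

Let $X$ be the $(T\times N)$ matrix of predictors. Call an estimator *equivariant* if $\hat\delta(XO,y)=O'\hat\delta(X,y)$ for every orthogonal $O$.

The four methods defined in Section 2 of Carrasco and Rossi (2016) are equivariant. They remain so when tuned by generalized cross-validation, Mallows' criterion or leave-one-out cross-validation, since these criteria depend only on $(XX',y)$. Equal-weight combinations of them are also equivariant. Standardizing each series beforehand breaks equivariance, although Proposition 1(a) still applies.

**Proposition 3.** *For every $\mu$, the minimax rate of equivariant estimators over $\mathcal P(\mu,\nu)$, in the sense of Proposition 1, is*

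$$
\frac1T+\min\Big\{\frac\psi N,\frac NT\Big\}.
$$

*The lower bound holds for block-diagonal $\Psi$ with blocks of size at most $\psi$. In particular, it holds for diagonal $\Psi$ when $\nu=1$.*

**Remarks.**

1. Take $T\asymp N^{1+\nu}$. At an out-of-sample date, $x_t'(\hat\delta-\delta)$ is conditionally $\mathcal N(0,L)$. In the least favorable model, its absolute value thus exceeds $cT^{-\nu/(2+2\nu)}$ with probability bounded away from zero.

2. The same is true in sample for estimators that treat dates symmetrically. Since $N/T\to0$, the Vapnik–Chervonenkis uniform law shows that, with probability tending to one, every vector $d$ satisfies $|x_t'd|\ge\frac12(d'\Sigma d)^{1/2}$ for at least half the dates. Exchangeability then gives the claim for each date.

3. The rates for SC and LF stated after Proposition 5 of Carrasco and Rossi (2016) therefore cannot hold under Assumptions A–E alone. Neither can the rate for Ridge when $\nu<1$. Their Section 3.2 treats $\delta$ as lying in the range of $\Lambda$. In general it lies in the range of $\Psi^{-1}\Lambda$, and unequal idiosyncratic variances are enough to separate the two. Our results do not contradict their Corollary 6, whose target is $\theta'F_t$.

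**Summary of the rates.** Without sparsity, either PC or OLS is rate optimal. When $2\mu<\nu$, the error $T^{-1/2}$ is attainable for all panel shapes, while equivariant methods can guarantee only $T^{-\nu/(2+2\nu)}$.

## 4 Conclusions

A factor structure does not by itself make the best forecast a low-dimensional object. In the Gaussian model studied here, the effective number of additional parameters is the quantity $D$ in (1). The standard regularization methods face $D=N$ even when the idiosyncratic errors are independent.

The lower bounds extend to every larger class, including classes with serial dependence. The upper bounds are proved only for i.i.d. Gaussian data with known $(r,K,\mu,\nu)$, and we do not give an efficient algorithm for MD. Dependent data and data-driven tuning are left open.

## Appendix: Proofs

Throughout, $N$ and $T$ are large, and $c,C$ denote positive constants. "W.h.p." means with probability tending to one, uniformly over the class. We use four standard facts.

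**(F1)** The singular values of an $(n\times k)$ standard Gaussian matrix, $n\ge k$, lie within $\sqrt k+a$ of $\sqrt n$ with probability at least $1-2e^{-a^2/2}$ (Davidson and Szarek, 2001). A $(p\times q)$ matrix with independent centered entries bounded by one, $q\le p$, has norm at most $C\sqrt p$ with probability tending to one as $p\to\infty$ (Vershynin, 2018, Theorem 4.4.5).

**(F2)** If $n\ge\log N$, Bernstein's inequality gives $\|S_l-\Sigma\|_\infty\le C\sqrt{(\log N)/n}$ w.h.p. for $l=1,2$.

**(F3)** In a centered, jointly Gaussian regression with $k<n-1$ regressors and error variance $\sigma^2$, OLS has expected excess loss $\sigma^2k/(n-k-1)$.

**(F4)** For a smooth function $f$ of a standard Gaussian vector and $k\ge2$, $E|f-Ef|^k\le C_kE\|\nabla f\|^k$, where $C_k$ depends only on $k$ (Pisier, 1986).

### A.1 Proof of Proposition 1(b)

Let $J=\Lambda'\Psi^{-1}\Lambda$, so that $\lambda_{\min}(J)\ge cN/\psi$. Then

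$$
\delta=\Psi^{-1}\Lambda(I+J)^{-1}\theta,\qquad
\operatorname{Var}(\theta'F_t\mid x_t)=\theta'(I+J)^{-1}\theta\le C\psi/N.\tag{2}
$$

By (F3) applied to the third part of the sample, $L(W\hat b)=\min_bL(Wb)+O_p(1/T)$. It suffices to bound this minimum.

Fix a large constant $C_0$. If $T\le C_0ND/\psi$, then $R\ge c\psi/N$ and we use PC. Otherwise $R\asymp(1+D)/T$, and there are three cases:

- If $\mu=1$, OLS has loss $O_p(N/T)$ by (F3).
- If $\mu<1/2$, then $T>C_0m^2\log N$ and we use MD.
- If $1/2\le\mu<1$, then $D\ge\psi$, so $n\ge2N$, and we use FIV.

Let $P$ be the projection on the range of $\Lambda$. Assumption 2 gives $\|P\|_\infty\le C/N$, and hence $\|Pe_j\|^2\le C/N$.

**PC.** Since $E\|S_1-\Sigma\|_F^2\le CN^2/n$, we have $\|S_1-\Lambda\Lambda'\|=o_p(N)$. Hence $W'\Lambda\Lambda'W\succeq cNI$ w.h.p. For $b=(\Lambda'W)^{-1}\theta$, we have $b'W'x_t=\theta'F_t+b'W'\xi_t$. As $x_t'\delta$ is the projection of $\theta'F_t$ on $x_t$,

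$$
L(Wb)\le b'W'\Psi Wb\le C\psi/N.
$$

**MD.** Put $\tau=\sqrt{(\log N)/n}$ and $\Delta=\hat\Lambda\hat\Lambda'-\Lambda\Lambda'$. By (F2), $\|\Delta+\hat\Psi-\Psi\|_\infty\le C\tau$ w.h.p. Each row and column of $\Delta$ therefore has absolute sum at most $CN\tau+2Km\|\Delta\|_\infty$.

Let $\hat P$ project on the range of $\hat\Lambda$, so that $\|\hat P\|_\infty\le C/N$. From $(I-\hat P)\Delta(I-P)=0$ we get $\Delta=\hat P\Delta+\Delta P-\hat P\Delta P$. Thus

$$
\|\Delta\|_\infty\le C\tau+C(m/N)\|\Delta\|_\infty,
$$

and so $\|\Delta\|_\infty\le C\tau$. By sparsity, $\|\hat\Psi-\Psi\|\le Cm\tau$. From $(I-\hat P)\Lambda\Lambda'=-(I-\hat P)\Delta$ we also get $\|\hat P\Lambda-\Lambda\|\le C\sqrt N\tau$.

The matrix $U=\Psi^{-1/2}\Lambda J^{-1/2}$ has orthonormal columns. Let $\hat U=\Psi^{1/2}\hat\Psi^{-1}\hat P\Lambda J^{-1/2}$. Then

$$
\hat U-U=\Psi^{1/2}\hat\Psi^{-1}\big[(\Psi-\hat\Psi)\Psi^{-1/2}U+(\hat P\Lambda-\Lambda)J^{-1/2}\big].
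$$

Here $\|\Psi^{1/2}\hat\Psi^{-1}\|^2\le K+K^2\|\hat\Psi-\Psi\|\le C$. Hence $\|\hat U-U\|\le C(m+\sqrt\psi)\tau\le Cm\tau$, which is at most $1/2$ for large $C_0$.

By (2), $\Psi^{1/2}\delta=Ua$ with $\|a\|^2\le C\psi/N$. The vector $d=\Psi^{-1/2}\hat U(U'\hat U)^{-1}a$ lies in the range of $W$ and satisfies $\Lambda'(d-\delta)=0$. Therefore

$$
L(d)=\|(I-UU')\hat U(U'\hat U)^{-1}a\|^2\le Cm^2\tau^2\psi/N\le CD/T.
$$

**FIV.** Put $\eta=N^{-\nu/6}$ and $\epsilon=m/N$. By (F2), $\|S_l-\Sigma\|_\infty\le\eta^2$ w.h.p. Note also that $e^{\omega^2}\le N^{\nu/2}$.

*Step 1: the pilot estimates.* Let $E_1=S_1-\Lambda\Lambda'$. Since $\|\Psi e_j\|^2\le K^2\psi$, we have $\|E_1e_j\|\le C\sqrt N\eta^2$. Also $\|E_1\|\le CN\eta^2$.

Let $\hat P$ now project on the $r$ leading eigenvectors of $S_1$. Then $\|\hat Pe_i\|^2\le(S_1)_{ii}/\lambda_r(S_1)\le C/N$, and

$$
\hat\Pi-\Lambda\Lambda'=\hat PE_1+E_1P-\hat PE_1P-(I-\hat P)S_1P.
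$$

The first three terms have entries $O(\eta^2)$. The matrix $(I-\hat P)S_1$ is positive semidefinite, with bounded diagonal and norm at most $\|E_1\|$. By Cauchy–Schwarz, the last term has entries $O(\eta)$. Thus $\hat\Pi$ and $\tilde\Psi$ are within $C\eta$ of $\Lambda\Lambda'$ and $\Psi$, entry by entry.

By the Cauchy–Binet formula, some $(r\times r)$ submatrix of $\Lambda$ has squared determinant at least $K^{-r}$. The selected set therefore satisfies $\|\Lambda_A^{-1}\|\le C$. Moreover, $w_j=\Lambda_A\Lambda_j+O(\eta)$.

*Step 2: the instruments.* Let $X$ and $F$ hold the predictors and factors of the second part. Put $\bar\Lambda=X'F(F'F)^{-1}$ and $S_F=F'F/n$. Then

$$
S_2=\bar\Lambda S_F\bar\Lambda'+V,\qquad nV=\Psi^{1/2}\Gamma'\Gamma\Psi^{1/2},
$$

where $\Gamma$ is an $((n-r)\times N)$ standard Gaussian matrix independent of $(F,\bar\Lambda)$. W.h.p., $\|S_F\|\le2$ and $\max_i\|\bar\Lambda_i-\Lambda_i\|\le\eta$. We condition on such a value of $(F,\bar\Lambda)$ and on a first part satisfying Step 1.

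Let $H=\bar\Lambda\bar\Lambda_A^{-1}$ have rows $\beta_i'$. Fix $i\notin A$, and put $a=a_i(\beta_i)$ and $Y_j=\sqrt n\,a'Ve_j/\hat\sigma_{ij}$. Since $a'\bar\Lambda=0$, the argument of the $j$th sine in $g_i(b,u)$ is

$$
uY_j+z'(S_2)_{Aj}/\hat\sigma_{ij},\qquad z=u\sqrt n(\beta_i-b).\tag{3}
$$

The numbers $\sigma_{ij}^2=\Psi_{jj}a'\Psi a$ lie in $[c,C]$, and $\hat\sigma_{ij}/\sigma_{ij}=1+O(\eta)$. Call $j$ *valid* if $\Psi_{lj}=0$ for all $l\in A\cup\{i\}$. At most $Cm$ indices are invalid.

Write $\iota=\sqrt{-1}$. The product of two standard normals with correlation $\varrho$ has characteristic function $(1-2\iota\varrho x+(1-\varrho^2)x^2)^{-1/2}$. For $|x|\le1$, its modulus is at most $(1+x^2)^{-1/2}$, which is its value at $\varrho=0$. Apply this to the $n-r$ independent products in $Y_j$, with $x=u\sigma_{ij}/(\hat\sigma_{ij}\sqrt n)$. For $u\le\omega$, the number

$$
\rho_j(u)=e^{u^2/2}Ee^{\iota uY_j}
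$$

then has modulus at most 2 for all $j$. It is real and at least $1/2$ for valid $j$.

*Step 3: fluctuations.* Let $d_j=\Sigma_{Aj}/\hat\sigma_{ij}$, so that $\|d_j\|\le C_1$ for a constant $C_1$. Define

$$
\mathcal E_i=\sup_{u\in\mathcal U,\ \|z\|\le1/C_1}\Big\|\frac1N\sum_jw_j\big(e^{u^2/2}e^{\iota uY_j}-\rho_j(u)\big)e^{\iota z'd_j}\Big\|.
$$

For constants $|c_j|\le1$, let $f$ be the real or imaginary part of $N^{-1}\sum_jc_je^{\iota uY_j}$. The vector $\varphi$ with entries $\hat\sigma_{ij}^{-1}\partial f/\partial Y_j$ has norm at most $Cu/\sqrt N$. Hence

$$
\|\nabla_\Gamma f\|_F\le2n^{-1/2}\|\Gamma\|\,\|\Psi^{1/2}a\|\,\|\Psi^{1/2}\varphi\|\le Cu\sqrt{\psi/N}\;n^{-1/2}\|\Gamma\|.
$$

By (F1) and (F4), the $L^k$ norm of $f-Ef$ is at most $C_ku\sqrt{\psi/N}$.

Expand $e^{\iota z'd_j}=\sum_\alpha(\iota z)^\alpha d_j^\alpha/\alpha!$ over multi-indices. Apply the last bound to each term, using $|z^\alpha|\le C_1^{-|\alpha|}$ and $|d_j^\alpha|\le C_1^{|\alpha|}$. Summing over $\alpha$ and over $u\in\mathcal U$ gives

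$$
(E\mathcal E_i^k)^{1/k}\le C_k\,\omega e^{\omega^2/2}\sqrt{\psi/N}\le C_k\,\omega N^{-\nu/4}.\tag{4}
$$

Taking $k=8/\nu$ shows that $\max_i\mathcal E_i=o_p(1)$.

*Step 4: the error in $\hat\beta_i$.* Replacing $(S_2)_{Aj}$ by $\Sigma_{Aj}$ in (3) changes $g_i$ by at most $Ce^{\omega^2/2}\eta^2\|z\|=o(1)\|z\|$. So, for $\|z\|\le1/C_1$,

$$
\Big\|g_i(b,u)-\frac1N\sum_{j\text{ valid}}w_j\rho_j(u)\sin(z'd_j)\Big\|\le C\epsilon+\mathcal E_i+o(1)\|z\|.
$$

At $b=\beta_i$ we have $z=0$, so the criterion is at most $C\epsilon+\mathcal E_i$.

For valid $j$, $d_j=\Lambda_A\Lambda_j/\hat\sigma_{ij}$. Also $x\sin x\ge x^2/2$ on $[-1,1]$. By Step 1 and Assumption 2, the inner product of $z$ with the averaged sum above is at least $c\|z\|^2$. Therefore

$$
\|g_i(b,u)\|\ge c\|z\|-C\epsilon-\mathcal E_i.
$$

Take $b=\hat\beta_i$ and the largest $u\in\mathcal U$ for which $\|z\|\le1/C_1$. Near-minimality gives $\|z\|\le C(\epsilon+\mathcal E_i)$, which is $o_p(1)$ uniformly in $i$. If $u<\omega$, maximality would give $\|z\|>1/(2C_1)$. Hence $u=\omega$ for all $i$ w.h.p. By (4) with $k=2$,

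$$
\|\hat H-H\|_F^2\le\frac C{n\omega^2}\sum_{i\notin A}(\epsilon+\mathcal E_i)^2
=O_p\Big(\frac1n\Big[\frac{m^2}{N\omega^2}+e^{\omega^2}\psi\Big]\Big)=O_p(D/T).
$$

The last equality uses $m^2/N\le\psi$ in the second regime. In the third regime it uses that $e^{2\omega^2}=m^2/(N\psi)$ is a positive power of $N$.

*Step 5: the forecast.* Let $b^*=\bar\Lambda_AS_F\theta$, which is bounded. The vector $\delta^*=S_2^{-1}Hb^*=(X'X)^{-1}X'F\theta$ is the OLS coefficient of $\theta'F_t$ on $x_t$. Unconditionally, (2) and (F3) give $L(\delta^*)=O_p(\psi/T)$. By (F1), $\|\Sigma^{1/2}S_2^{-1}\Sigma^{1/2}\|\le C$ w.h.p. Since $\|\Sigma^{-1}\|\le K$,

$$
\|\Sigma^{1/2}(Wb^*-\delta^*)\|\le C\|\hat H-H\|_F.
$$

Thus $L(Wb^*)=O_p(D/T)$. ∎

### A.2 Two Lemmas for the Lower Bounds

A test between two equally likely laws at total variation (TV) distance at most $1/4$ errs with probability at least $3/8$. We combine this with the counting step of Assouad's method.

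**Lemma 4.** *If each of $p$ guesses is wrong with probability at least $1/3$, then at least $p/6$ are wrong with probability at least $1/5$.*

*Proof.* If $x$ is the latter probability, the expected fraction of errors is at most $x+(1-x)/6$. ∎

**Lemma 5.** *Let $k\ge1$ be an integer, $0<\epsilon\le1$, $M=\sqrt k/e$ and $t_0=\epsilon M/(2k)$. There is a centered random variable $\zeta\in[-M,M]$ with $P(\zeta=t_0)\ge1-\epsilon$ and the following property. If $Z$ is an independent standard normal, the $\chi^2$ divergence between the laws of $-\zeta+Z$ and $\zeta+Z$ is at most $4e^{-k/2}$.*

*Proof.* Let $Q$ be a polynomial of degree at most $k$, bounded by one on $[-M,M]$. Bernstein's polynomial inequality states that $|Q'(x)|\le k/\sqrt{M^2-x^2}$. If $Q$ is odd, this gives $|Q(t_0)|\le\epsilon$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\pi$ on $[-M,M]$, of total variation at most $\epsilon$, with $\int Q\,d\pi=-Q(t_0)$ for all odd $Q$ of degree at most $k$. Replace $\pi_+-\pi_-$ by the sum of $\pi_+$ and the reflection of $\pi_-$. This preserves the integrals and makes the measure nonnegative. Add a unit mass at $t_0$ and normalize to obtain the law of $\zeta$. Its odd moments vanish up to order $k$.

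Let $f_\pm$ be the densities of $\pm\zeta+Z$, and $f_0$ that of $Z$. The Hermite expansion gives

$$
\int\frac{(f_+-f_-)^2}{f_0}=4\sum_{l\text{ odd}}\frac{(E\zeta^l)^2}{l!}\le4\sum_{l>k}\Big(\frac{eM^2}l\Big)^l\le4e^{-k}.
$$

By Jensen's inequality, $f_+(x)/f_0(x)=Ee^{x\zeta-\zeta^2/2}\ge e^{-M^2/2}\ge e^{-k/2}$. ∎

### A.3 Proof of Proposition 1(a)

Put $h=\lfloor\psi\rfloor$, $q=\lfloor N/((r+2)h)\rfloor$ and $p=qh$. Then $p\ge N/K$, $q\asymp N/\psi$ and $pq\le N^2/\psi$.

In all the models below, $\sigma_v^2=1$ and the target depends only on the first factor $F$, which affects at most $3p$ series. Each other factor has unit loadings on its own $p$ series. These series and any remaining ones have independent standard normal errors and play no further role.

*Step 1: reductions.* Take $\Psi=I$, unit loadings of $F$ on $p$ series, and $\theta_1=\pm1/(4\sqrt T)$. The Kullback–Leibler (KL) divergence between the two samples is at most $1/8$, so their TV distance is at most $1/4$. The two coefficients are opposite and satisfy $\delta'\Sigma\delta\ge1/(32T)$. This gives the lower bound $c/T$, which suffices if $\mu=0$.

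For $\mu>0$, it remains to prove the bound $cD/T$ when

$$
T\ge ND/\psi.\tag{5}
$$

Indeed, an estimator may ignore observations. The bound at $T=\lceil ND/\psi\rceil$ therefore gives $c\psi/N$ for smaller $T$.

*Step 2: the construction.* Omit the date. Let $s$ be uniform on $\{-1,1\}^p$, and let $G$ be an independent random $(p\times(p+q))$ matrix with independent rows. Define $p$ *probes* $u$ and $p+q$ *indicators* $g$ by

$$
u=\operatorname{diag}(s)(\tau\mathbf 1F+\xi^u),\qquad g=\ell F+\xi^g,\qquad y=F+v,
$$

where $\ell=(\lambda\mathbf 1_p',\mathbf 1_q')'$. The errors $\xi^u$ and $\xi^g$ have identity covariance matrices and cross-covariance $G$. If this does not define a positive definite covariance matrix, draw the data arbitrarily.

The predictors include the probes and the first $p$ indicators. Each remaining indicator $g_j$ generates a block of $h$ predictors,

$$
g_j\mathbf 1_h+(I-\mathbf 1_h\mathbf 1_h'/h)Z_j,
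$$

where the $Z_j$ are independent standard normal vectors. The block mean is $g_j$, and the deviations from it are independent of everything else.

We shall choose $\lambda\le1$, $\tau\le p^{-1/2}$, a number $b>0$ and the law of $G$ so that two properties hold.

**(P1)** W.h.p., $\|G\|\le1/20$, $\|\tau\mathbf 1-G\ell-b\mathbf 1\|\le b\sqrt p/20$, and $\Psi$ has at most $3m$ nonzero entries per row.

**(P2)** For each $i$, condition on the other signs and on the other rows of $G$. W.h.p., the laws of the sample under $s_i=1$ and $s_i=-1$, averaged over row $i$, are at TV distance at most $1/4$.

On the event in (P1), $\Psi$ has diagonal at most 2 and eigenvalues in $[1/2,2h]$. The model is thus in $\mathcal P(\mu,\nu)$. By (2) and block inversion, the coefficients of the probes are

$$
\delta_u=\frac{\operatorname{diag}(s)(I-GG')^{-1}(\tau\mathbf 1-G\ell)}{1+J_{11}},\qquad 1+J_{11}\le1+2(p\tau^2+\|\ell\|^2)\le7q.
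$$

The last inequality uses $\|\ell\|^2\le2q$, which holds in both designs below.

The vector $(I-GG')^{-1}(\tau\mathbf 1-G\ell)$ is within $b\sqrt p/10$ of $b\mathbf 1$. Hence $s_i\delta_{u,i}\ge b/(14q)$ for all but $p/25$ indices. By (P2) and Lemma 4, the signs of $\hat\delta_u$ differ from $s$ in at least $p/6$ places with probability at least $1/5$. Also $\Sigma\succeq I/2$. Therefore, with probability at least $1/6$, the model is in the class and

$$
L(\hat\delta)\ge c\,pb^2/q^2.\tag{6}
$$

Some fixed model in the class must then satisfy (6) with probability at least $1/6$. It remains to obtain (P1), (P2) and $pb^2/q^2\ge cD/T$.

Below, $c_0$ is a small constant. In checking (P2), $z$ denotes the vector $(u_{-i},g,y)$ and $\Omega$ its covariance matrix. This matrix depends on neither $s_i$ nor row $i$ of $G$.

*Step 3: the first two regimes.* Let $m_0=\lfloor\min(m,\sqrt N)\rfloor$. Put $l_N=\log N$ if $\mu<1/2$, and $l_N=1$ otherwise. Set

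$$
\tau=0,\qquad\lambda=h^{-1/2},\qquad\gamma=c_0\sqrt{l_N/T},\qquad G=(-\gamma B,\ 0).
$$

Each row of the $(p\times p)$ matrix $B$ is uniform among 0–1 vectors with $m_0$ ones. By (5), $\gamma m_0\le c_0$. By Chernoff's bound, all column sums of $B$ are at most $2m_0$ w.h.p. Then $\|G\|\le2c_0$, and (P1) holds with $b=\gamma m_0/\sqrt h$. Moreover,

$$
pb^2/q^2=\gamma^2m_0^2/q\asymp D/T.
$$

For (P2), suppose that the column sums of the other rows are at most $2m_0$. Write $\Omega=\Psi_z+\ell_z\ell_z'$, where $\ell_z$ holds the loadings of $z$. The absolute row sums of $\Psi_z-I$ are at most $1/2$, so those of $\Psi_z^{-1}$ are at most 2. With $w=\Psi_z^{-1}\ell_z$,

$$
\Omega^{-1}=\Psi_z^{-1}-ww'/(1+\ell_z'w).
$$

The last $q$ indicators and $y$ form a separate identity block of $\Psi_z$. Hence $\ell_z'w\ge q$, and $|w_j|\le2/\sqrt h$ on the first $p$ indicators. The block $Q$ of $\Omega^{-1}$ for these $p$ indicators therefore has absolute row sums at most $2+4p/(hq)=6$.

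Let $P_0$ be the law of one observation when $u_i$ is standard normal and independent of $z$. Let $P_a$ be its law when $\operatorname{Cov}(z,u_i)=a$. Gaussian integration gives

$$
\int\frac{dP_a\,dP_{\tilde a}}{dP_0}=(1-a'\Omega^{-1}\tilde a)^{-1}
$$

whenever $a'\Omega^{-1}a<1$ and $\tilde a'\Omega^{-1}\tilde a<1$.

For two independent draws $B_i$ and $\tilde B_i$ of row $i$, we have $a'\Omega^{-1}\tilde a=\gamma^2B_i'Q\tilde B_i$. This is at most $6\gamma^2m_0\le1/2$ in absolute value. Put $\alpha_j=|(Q\tilde B_i)_j|/6$, so that $0\le\alpha_j\le1$ and $\sum_j\alpha_j\le m_0$. For either sign, the divergence of the averaged law from $P_0^T$ satisfies

$$
1+\chi^2\le E\exp\Big(12T\gamma^2\sum_jB_{ij}\alpha_j\Big)\le\exp\Big(\frac{m_0^2}p\big(e^{12c_0^2l_N}-1\big)\Big).
$$

The second inequality uses $e^{x\alpha_j}\le1+\alpha_j(e^x-1)$. It also uses that a convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4).

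For small $c_0$, we obtain $\chi^2\le1/16$ in both regimes. Each averaged law is then within TV distance $1/8$ of $P_0^T$, which proves (P2).

*Step 4: the last two regimes.* Set

$$
\lambda=0,\qquad\sigma=c_0/\sqrt T,\qquad\tau=\sigma t_0,\qquad G=(0,\ \sigma B-\tau\mathbf 1_p\mathbf 1_q').
$$

If $\mu=1$, take $t_0=1$ and $B=0$. If $1-\nu/2<\mu<1$, apply Lemma 5 with $\epsilon=m/N$ and $k=\lceil4\log N\rceil$, and let the entries of $B$ be independent copies of $\zeta$. In both cases $p\tau^2\asymp D/T$, and (5) gives $\tau\sqrt{pq}\le c_0$. Take $b=\tau(1+q)$, so that $pb^2/q^2\ge cD/T$ and

$$
\tau\mathbf 1-G\ell-b\mathbf 1=-\sigma B\mathbf 1_q.
$$

Property (P1) is immediate for $\mu=1$. For $\mu<1$, $\epsilon^2q$ grows like a positive power of $N$. By Chernoff's bound, w.h.p. each row of $G$ has at most $2\epsilon q$ nonzero entries and each column at most $2\epsilon p$. Each row of $\Psi$ then has at most $h+2\epsilon p\le3m$ nonzero entries. By (F1), w.h.p.,

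$$
\frac{\sigma\|B\|}{\tau\sqrt{pq}}\le\frac{CM}{t_0\sqrt q}\le\frac{Ck}{\epsilon\sqrt q}\to0.
$$

This proves (P1). In this regime (5) also gives $T\ge N^{1+c}$, so $qk^2/T\to0$.

For (P2), suppose that $G$ without row $i$ has norm at most $1/20$, so that $\Omega\succeq I/2$. We have $\operatorname{Cov}(z,u_i)=s_i(a_0+a_1)$, where:

- $a_0$ equals $\sigma B_i$ on the last $q$ indicators and is zero elsewhere;
- $a_1$ equals $\tau^2s_{-i}$ on the other probes and $\tau$ on $y$, and is zero elsewhere.

In particular, $\|a_1\|^2\le2\tau^2$. Given $z$, the probe $u_i$ is normal with mean $s_i(a_0+a_1)'\Omega^{-1}z$ and variance

$$
V_i=1+\tau^2-(a_0+a_1)'\Omega^{-1}(a_0+a_1)\in[1/2,2].
$$

Let $\bar V$ be the mean of $V_i$ over $B_i$. The entries of $B_i$ are independent, centered and bounded by $M$. The variance formulas for linear and quadratic forms thus give

$$
T\operatorname{Var}(V_i)\le CT(q\sigma^4M^4+\tau^2\sigma^2M^2)\le Cqk^2/T\to0.
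$$

For $\mu=1$ this variance is zero.

Now replace $a_1$ by zero and $V_i$ by $\bar V$. Averaged over $B_i$, the KL divergence between the original and modified samples is at most

$$
CT\big(\tau^2+\operatorname{Var}(V_i)\big)\le Cc_0^2+o(1).
$$

By Pinsker's inequality and convexity, each averaged law moves by at most $Cc_0+o(1)$ in TV distance. For $\mu=1$, the modified law does not depend on $s_i$, and (P2) follows.

For $\mu<1$, let the rows of the $(T\times q)$ matrix $\Xi$ be the coordinates of $\Omega^{-1}z_t$ for the last $q$ indicators. Given $z_1,\dots,z_T$, the modified observations on probe $i$ have law $\mathcal N(s_i\sigma\Xi B_i,\bar VI_T)$. By (F1), $\sigma^2\|\Xi\|^2\le Cc_0^2\le1/2$ w.h.p. On that event, these observations can be generated as

$$
\sigma\Xi(s_iB_i+Z)+Z^*,
$$

with independent $Z\sim\mathcal N(0,I_q)$ and $Z^*\sim\mathcal N(0,\bar VI_T-\sigma^2\Xi\Xi')$. They depend on $s_i$ only through $s_iB_i+Z$. By Lemma 5, the two laws of this vector have $\chi^2$ divergence at most $(1+4N^{-2})^q-1\to0$. This proves (P2) for small $c_0$. ∎

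### A.4 Proof of Corollary 2

If $D$ is bounded, then $R\le C/T$. Otherwise $D\to\infty$, and $T=\lceil ND/\psi\rceil$ gives $TR\ge D$. Inspecting (1) proves (a).

The class in (b) contains $\mathcal P(\mu,1-\mu)$. It is contained in the same class with $K^2$ in place of $K$. Setting $\psi=m$ in (1) proves (b). Part (c) follows by substitution. ∎

### A.5 Proof of Proposition 3

PC and OLS are equivariant, so Section A.1 gives the upper bound. The lower bound $c/T$ was proved with $\Psi=I$.

For the other term, keep the conventions of Section A.3. Put

$$
\kappa=\min(1,pq/T)/16,\qquad\lambda^2=\kappa(1/p+1/h).
$$

Let $y=F+v$, and take three groups of $p$ series whose errors are independent across groups.

| Group | Loading on $F$ | Error covariance |
|---|---|---|
| 1 | $1$ | $q$ diagonal blocks $(1+\kappa)I_h+\mathbf 1_h\mathbf 1_h'$ |
| 2 | $\lambda$ | $I_p$ |
| 3 | $0$ | $(1+\kappa)I_p$ |

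This model is in $\mathcal P(\mu,\nu)$.

Let $\phi$ equal $-1/h$ on group 1, $\lambda/\kappa$ on group 2, and zero elsewhere. Direct calculation gives

$$
\phi'\Lambda\theta=1,\qquad\Sigma\phi=(1+\kappa)\phi,\qquad\|\phi\|^2=\frac qh+\frac{1+q}\kappa\in\Big[\frac q\kappa,\frac{3q}\kappa\Big].
$$

Let $\mathcal V$ be the span of $\phi$ and the unit vectors of group 3. It has dimension $p+1$, and $\Sigma=(1+\kappa)I$ on it. The projection $\delta_{\mathcal V}$ of $\delta$ on $\mathcal V$ satisfies

$$
\rho^2:=\delta_{\mathcal V}'\Sigma\delta_{\mathcal V}=\frac1{(1+\kappa)\|\phi\|^2}\in\Big[\frac\kappa{6q},\frac\kappa q\Big].
$$

Choose a $\Sigma$-orthonormal basis $f_0,\dots,f_p$ of $\mathcal V$. For each sign vector $s$, there is an orthogonal $O_s$, equal to the identity on $\mathcal V^\perp$, such that

$$
O_s'\delta=\delta-\delta_{\mathcal V}+\frac\rho{\sqrt{p+1}}\sum_js_jf_j.
$$

The sample $(XO_s,y)$ has predictor covariance $\Sigma$, coefficient $O_s'\delta$, and a common error variance of at least one. By equivariance, the loss has the same distribution for every $s$ as in the original model.

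Changing one sign gives a KL divergence of at most

$$
2T\rho^2/(p+1)\le2T\kappa/(pq)\le1/8.
$$

Draw $s$ uniformly, and guess $s_j$ by the sign of $f_j'\Sigma\hat\delta$. Each wrong guess contributes at least $\rho^2/(p+1)$ to the loss. By Lemma 4, with probability at least $1/5$,

$$
L(\hat\delta)\ge\frac{\rho^2}6\ge\frac\kappa{36q}\ge c\min\Big\{\frac\psi N,\frac NT\Big\}.\qquad∎
$$
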